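# Identifying graph-structured activation patterns when edge weights are only approximately known

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pattern on $p$ nodes is drawn from a zero-field ferromagnetic Ising model and observed once in Gaussian noise. Sharpnack and Singh showed that, on some known graphs, the pattern can be recovered even when the noise variance grows polynomially in $p$. We determine how much noise can be tolerated, in the worst case over graphs, when the edge weights are known only to within a fixed factor larger than one. Among graphs on which exact weights would allow polynomially growing noise, the threshold is $\log p\,\log\log p$. Below this order, a linear estimator built from the approximate weights is always consistent. Above it, we construct graphs on which exact weights allow every noise variance $o(p)$, yet a one percent uncertainty in the weights defeats every estimator. We also find the worst-case threshold of the binarized Laplacian eigenmap estimator over the same graphs. It is $\log p\,\sqrt{\log\log p}$, whether the weights are exact or approximate.

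## 1 Introduction

Weak activity in a network, such as a contaminant seen by sensors or congestion seen by routers, may be invisible at each node and still be recoverable once measurements are pooled. Sharpnack and Singh [14] studied this in the model

$$y_i=x_i+\zeta_i,\qquad i\in[p],\qquad \zeta_i\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2).\tag{1}$$

The pattern $x\in\{0,1\}^p$ follows the Ising prior of a graph with nonnegative edge weights $W$ and Laplacian $L_W$:

$$\mu_W(x)\propto\exp(-x^TL_Wx).\tag{2}$$

Write $R(\hat x;W,\sigma^2)=\frac1p\mathbb E\|\hat x-x\|^2$ for the risk of an estimator, and $R^*(W,\sigma^2)$ for the Bayes risk. Recovery is *consistent* if the risk tends to zero. The constant guess $1/2$ has risk $1/4$.

The *eigenmap estimator* of [14] projects $y$ onto the lowest eigenvectors of $L_W$. On certain hierarchical, lattice and random graphs it is consistent for $\sigma^2=o(p^\gamma)$, with $\gamma\in(0,1)$ depending on the graph. Upper limits on the tolerable noise were left open there. The graph is assumed to be given, either by the physical network or by a learning procedure, and in neither case would one expect the weights to be exact.

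This suggests a question. *If a pattern can be recovered in heavy noise from the exact weights, how much noise can be tolerated using approximate weights, and how close does the eigenmap estimator come?*

We answer both parts in the worst case over graphs. Fix $\gamma\in(0,1)$ and $\Gamma>1$, and consider all sequences of weighted graphs with $R^*(W,p^\gamma)\to0$. Here $a\gg b$ means $a/b\to\infty$.

| Estimator | Weights known | Consistent on all these graphs if | Inconsistent on some if |
|---|---|---|---|
| Best possible | within a factor $\Gamma$ | $\sigma^2\ll\log p\,\log\log p$ | $\sigma^2\gg\log p\,\log\log p$ |
| Binarized eigenmap | exactly, or within a factor $\Gamma$ | $\sigma^2\ll\log p\sqrt{\log\log p}$ | $\sigma^2\gg\log p\sqrt{\log\log p}$ |

With exact weights, the noise threshold of the eigenmap estimator can therefore be improved from polylogarithmic to linear in $p$ on some graphs. With any fixed relative uncertainty in the weights, its worst-case threshold can be improved by a factor $\sqrt{\log\log p}$ and no more.

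The positive results rest on a structural fact valid for every weighted graph. A pattern that is recoverable at noise variance $T$ is close to a function with expected total variation $O(p/\log T)$ and expected Dirichlet energy $O(p/\log^2T)$.

Section 2 reviews related work. Section 3 gives the structural result and the optimal estimator, and Section 4 treats the eigenmap estimator. Section 5 constructs the graphs that give the matching lower bounds. Section 6 concludes, and the Appendix contains the proofs.

## 2 Related work

The closest work is [14]. Its risk bound has order $1/\lambda_{k+1}+k\sigma^2/p+e^{-p}$ when $k$ eigenvectors are kept, and it comes from the estimate $x^TL_Wx=O(p)$. It gives consistency only if the first discarded eigenvalue $\lambda_{k+1}$ diverges.

Later work has concentrated on deterministic smoothness classes. Hütter and Rigollet [7] obtained sharp rates for total variation denoising. Sadhanala, Wang and Tibshirani [13] showed that on grids eigenmaps are minimax over Sobolev balls, while linear smoothers are suboptimal over total variation balls. These results assume smoothness, whereas we derive it from recoverability. Detection of external fields in Ising models [2] is a different problem, in which the spins are observed directly.

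Approximate graphs are commonly compared in the spectral sense of Spielman and Teng [17]. Laplacian smoothing and Laplacian embeddings are known to be stable under sparsification or noise in the weights [12, 9]. Verdú [18] expressed the cost of a mismatched prior through relative entropy. His formula helps when the relative error in the weights is $o(\sigma^{-2})$ (Proposition 1), but not at a fixed relative error in growing noise. We know of no earlier determination of either threshold in the table.

The proofs borrow several ideas.

- We use the Edwards–Sokal coupling [4]. Lemma 3 is a finite, weighted version of the argument of Aizenman, Kesten and Newman [1]. Hutchcroft [6] developed that argument into two-ghost inequalities for percolation in a random environment, including random cluster models.
- Taking the logarithm of a positive supersolution to obtain an energy bound is Moser's device [11].
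- The duality between averaging matrices and edge lengths is the one familiar from multicommodity flows [8].
- Testing with a column of a spectral projection follows Lyons and Oveis Gharan [10].
- The switch in Section 5.1 is a chain of nearly critical mean-field blocks, in the spirit of [15, 3].

## 3 Denoising binary patterns with approximate weights

For an edge $e=ij$ write $|\nabla_ef|=|f_i-f_j|$, and let

$$\mathcal E_W(f)=f^TL_Wf=\sum_eW_e|\nabla_ef|^2,\qquad \mathrm{TV}_W(f)=\sum_eW_e|\nabla_ef|.$$

We call nonnegative weights $\widetilde W$ a *$\Gamma$-approximation* of $W$ if

$$\Gamma^{-1}\mathcal E_W(f)\le\mathcal E_{\widetilde W}(f)\le\Gamma\,\mathcal E_W(f)\quad\text{for all }f\in\mathbb R^p.\tag{3}$$

This holds if the weights agree within a factor $\Gamma$ on every edge, and it also allows the edge sets to differ. Since $\mathrm{TV}_W(f)=\int\mathcal E_W(\mathbf 1_{f>t})\,dt$, the comparison (3) carries over to total variation. Logarithms are natural unless marked otherwise, and $\Psi(T)=\log T\,\log\log T$.

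The first result says that recoverable patterns are nearly smooth.

**Theorem 1.** *Let $W$ be any weighted graph and $T\ge16$. The pattern $x\sim\mu_W$ can be coupled with a random $g\in[0,1]^p$ so that*

$$\frac1p\mathbb E\|x-g\|^2\le11R^*(W,T)+2e^{-\sqrt T},\qquad \mathbb E\,\mathrm{TV}_W(g)\le\frac{16p}{\log T},\qquad \mathbb E\,\mathcal E_W(g)\le\frac{128p}{\log^2T}.$$

This controls bias. To control variance we need to know that smooth functions cannot be concentrated on a few nodes.

Given $x$, open each edge with equal endpoints independently with probability $1-e^{-W_e}$, and close all other edges. Let $C_v$ be the open cluster of $v$. Call $v$ *good* if $\mathbb P\{|C_v|\le T\}\le1/5$, and *bad* otherwise.

**Lemma 1.** *At most $35pR^*(W,T)$ nodes are bad. If $v$ is good, and $f\in[0,1]^p$ has $f_v=1$ and at most $T$ nonzero entries, then*

$$4\,\mathcal E_W(f)\,e^{2\,\mathrm{TV}_W(f)}\ge1.$$

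Using both measures of smoothness together gives the optimal estimator.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given $\widetilde W$, $\Gamma\ge1$, $T\ge16$ and $\sigma^2\ge1$, there is a matrix $K$ such that, for every $W$ of which $\widetilde W$ is a $\Gamma$-approximation,*

$$R(Ky;W,\sigma^2)\le C\left[R^*(W,T)+\left(\frac{\Gamma^2\sigma^2}{\log T\,\log\log T}\right)^{1/3}\right].$$

The bound does not depend on the number of nodes, the degrees or the size of the weights. The matrix $K$ is nonnegative and is obtained from the convex program (9). For $\sigma^2<1$ one can use the matrix designed for $\sigma^2=1$.

Much more noise can be tolerated if the weights are very accurate. The following is a short consequence of Verdú's formula.

**Proposition 1.** *Given $\widetilde W$ and $\sigma^2$, there is a randomized estimator whose risk is at most $R^*(W,2\sigma^2)+6\xi\sigma^2$ whenever $\widetilde W$ is a $(1+\xi)$-approximation of $W$.*

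## 4 Denoising in the Laplacian eigenbasis

Let $\Pi$ project onto the eigenvectors of $L_{\widetilde W}$ with eigenvalue at most $\lambda$. The binarized eigenmap estimator of [14] is

$$\hat x'_i=\mathbf 1\{(\Pi y)_i>1/2\}.\tag{4}$$

For a pattern that is recoverable at noise variance $T$, Theorem 1 shows that the bias already vanishes when $\lambda\gg1/\log^2T$. The cutoff may therefore tend to zero, and Lemma 1 then bounds the variance at good nodes.

**Theorem 3.** *Fix $\Gamma\ge1$. Consider a sequence of weighted graphs $W$ with $\Gamma$-approximations $\widetilde W$, and suppose that $T\to\infty$ and $R^*(W,T)\to0$. If*

$$\sigma^2=o\big(\log T\sqrt{\log\log T}\big),$$

*then the estimator (4) is consistent for a cutoff $\lambda$ that depends only on $T$ and $\sigma^2$.*

**Remark:** For the Gaussian graphical model of [14], with positive definite precision matrix $2L$, approximate weights cost only a constant factor. Keep the eigenvectors of the approximation $\widetilde L$ with $2\tilde\lambda_i\sigma^2\le1$. The risk is then at most $\frac{\Gamma}{p}\sum_i\min\{\sigma^2,(2\tilde\lambda_i)^{-1}\}$, which is at most $2\Gamma^2$ times the Bayes risk $\frac1p\sum_i(2\lambda_i+\sigma^{-2})^{-1}$. The next section shows that the binary model behaves very differently.

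## 5 Noise threshold for some hard graphs

In this section we use spins $s_i=2x_i-1$. An edge of weight $W_{ij}$ contributes a factor $\exp(J_{ij}s_is_j)$ to (2), where $J_{ij}=W_{ij}/2$ is its *coupling*.

### 5.1 Hubs and switches

Let $0<\eta\le1/3$. A *switch* consists of two terminals $u,v$ and $\ell$ layers of $n$ nodes each.

- Two nodes in the same layer have coupling $(1+\eta)/n$ if the switch is *on*, and $(1-\eta)/n$ if it is *off*.
- Two nodes in consecutive layers have coupling $\eta/(5n)$.
- The terminal $u$ has coupling $\eta/5$ to each node of the first layer, and $v$ has the same coupling to each node of the last.

**Lemma 2.** *Let $\ell\ge2$, and let $n\ge80\eta^{-2}\log\ell$ be odd. In an isolated switch, $0\le\mathbb Es_us_v\le n2^{-\ell}$ if it is off, and $\mathbb P\{s_u\ne s_v\}\le3/\ell$ if it is on.*

About $\log p$ layers make the off state negligible even when summed over $p$ switches. About $\log\log p$ nodes per layer make the on state reliable. This product is the source of the threshold.

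Take $r$ *hubs* and many *modules*. Each module has a center, one switch from the center to each hub, and many leaves strongly tied to the center. Exactly one switch per module is on. The leaves then copy one hub, but approximate weights do not reveal which.

**Theorem 4.** *Fix an integer $r\ge2$. Let $\xi\in(0,1]$ and $\sigma^2$, both possibly depending on $p$, satisfy*

$$\min(\sigma^2,p)\gg\xi^{-2}\log p\,\log\log p.$$

*For all large $p$ there are a connected graph on $p$ nodes and a finite family $\mathcal W$ of weightings of its edges, any two of which agree within a factor $1+\xi$ on every edge, such that:*

*(a) $\max_{W\in\mathcal W}R^*(W,T)\to0$ for every $T=o(p)$;*

*(b) $\displaystyle\inf_{\hat x}\max_{W\in\mathcal W}R(\hat x;W,\sigma^2)\ge\frac14\Big(1-\frac1r\Big)-o(1)$, where $\hat x$ ranges over all estimators based on $y$, $\sigma^2$ and $\mathcal W$.*

For large $r$, part (b) says that no estimator improves appreciably on the constant guess. Any one member of $\mathcal W$ is a $(1+\xi)$-approximation of all the others. Since $\Psi(p^\gamma)$ has the same order as $\Psi(p)$, Theorems 2 and 4 match.

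**Corollary 1.** *Fix $\gamma\in(0,1)$ and $\Gamma>1$. Given a $\Gamma$-approximation of weights with $R^*(W,p^\gamma)\to0$, consistent recovery is always possible if*

$$\sigma^2=o(\log p\,\log\log p).$$

*If $\sigma^2\gg\log p\,\log\log p$, it is impossible in the worst case, even when the edge set is known and every weight is known within a factor $\Gamma$.*

Letting $\xi$ tend to zero, and using Proposition 1, we see that polynomial noise calls for polynomial accuracy.

**Corollary 2.** *Let $\sigma^2=p^\gamma$ with $\gamma\in(0,1)$, and consider graphs with $R^*(W,T)\to0$ for all $T=o(p)$. Relative accuracy $\xi\ll p^{-\gamma}$ in the weights always suffices for consistent recovery. Accuracy $\xi\gg p^{-\gamma/2}\sqrt{\Psi(p)}$ does not suffice in the worst case.*

### 5.2 Parallel paths and a spider

The second graph has two parts that need incompatible cutoffs. In the first, two large stars are joined by many paths of length about $\log p$. The stars are nearly independent under (2), yet any eigenvector that distinguishes them has eigenvalue at least about $1/\log^2p$. The second part is a spider whose legs have length about $\log p\sqrt{\log\log p}$. Its nodes nearly all agree, yet each leg carries an eigenvalue below that level.

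**Theorem 5.** *Suppose $\sigma^2\gg\log p\sqrt{\log\log p}$. For all large $p$ there is a connected planar weighted graph on $p$ nodes with the following properties. First, $R^*(W,T)\to0$ for every $T=o(p)$. Second, fix any eigenbasis of $L_W$ ordered by increasing eigenvalue, and let $\hat x'_k$ be the estimator (4) with $\Pi$ the projection onto its first $k$ vectors. Then, for an absolute constant $c>0$,*

$$\mathbb E\min_k\frac1p\|\hat x'_k-x\|^2\ge c.$$

The minimum is inside the expectation, so no data-driven choice of $k$ helps. Binarizing multiplies the squared error by at most 4, so the plain projection is inconsistent as well. Theorems 3 and 5 give the second row of the table.

## 6 Discussion

We have found the worst-case noise threshold for Ising patterns when the weights are known within a constant factor. The binarized eigenmap estimator falls short of it by a factor of order $\sqrt{\log\log p}$. Its much larger distance from the Bayes rule on some graphs is thus shared, in the worst case, by every method that has only approximate weights.

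The lower bounds concern worst-case graphs and a single observation. The risk bound of [14] changes only by constants under (3), so the examples there keep their polynomial guarantees. Training patterns could also reveal more than (3) does. In Theorem 4, enough noiseless patterns would show which switches are on.

Two questions remain open. One is the exact accuracy exponent in Corollary 2, which lies between $\gamma/2$ and $\gamma$. The other is how the thresholds change on unweighted graphs, since both of our constructions use unequal weights.

## Appendix

Write $\omega$ for the set of open edges defined in Section 3, and $\leftrightarrow$ for connection in $\omega$. This is the Edwards–Sokal coupling [4]. The pair $(x,\omega)$ has probability proportional to

$$\prod_{e\in\omega}(e^{W_e}-1)\cdot\mathbf 1\{x\text{ is constant on each cluster of }\omega\}.\tag{5}$$

In particular, given $\omega$, the clusters receive independent fair bits. Throughout, $\delta=R^*(W,T)$.

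**Proof of Lemma 1:** Reveal $\omega$ to the estimator at noise variance $T$. If $|C_v|\le T$, the fair bit $x_v$ is seen in at most $T$ measurements, so every test for it errs with probability at least $\mathbb P\{\mathcal N(0,1)>1/2\}>0.3$. The posterior variance of a bit is at least half its posterior error probability. Hence

$$\sum_v\mathbb P\{|C_v|\le T\}\le7\delta p,\tag{6}$$

and at most $35\delta p$ nodes are bad.

Now let $B=\mathrm{TV}_W(f)$ and $m=\lceil e^B\rceil$. The weight of the cut around $\{f>t\}$ integrates to $B$ over $t\in(0,1)$. So for some $t\in(0,1/m)$, the cuts around the $m$ sets $\{f>t+j/m\}$, $0\le j<m$, have weights $w_j$ with average at most $B$. Each of these sets contains $v$ and has at most $T$ nodes.

Call an edge long if $|\nabla_ef|>1/m$, and short otherwise. The long edges have total weight at most $m^2\mathcal E_W(f)$, and each short edge lies in at most one of the cuts.

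By construction, $\omega$ is contained in an independent percolation with edge probabilities $1-e^{-W_e}$. In that percolation, all long edges are closed with probability at least $e^{-m^2\mathcal E_W(f)}$. Independently, some cut has all its short edges closed with probability at least

$$1-\prod_j(1-e^{-w_j})\ge1-\exp(-me^{-B})\ge1-1/e,$$

by Jensen's inequality. Together the two events force $|C_v|\le T$. Thus $(1-1/e)e^{-m^2\mathcal E_W(f)}\le1/5$, which implies $m^2\mathcal E_W(f)\ge1$. Finally, $m\le2e^B$. ∎

The proof of Theorem 1 uses the following bound on contacts between clusters.

**Lemma 3.** *Open the edges of a graph on $p$ nodes independently with probabilities $1-e^{-W_e}$. For a fixed node set $S$, let $I$ be the total weight of edges that join two different clusters, both meeting $S$. Then $\mathbb EI\le|S|/\epsilon+\epsilon p$ for all $0<\epsilon\le1/2$.*

**Proof of Lemma 3:** Give the edges independent standard exponential variables $t_e$, and declare $e$ open if $t_e\le W_e$. Direct integration shows that

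$$\Delta_e=\min(t_e,W_e)-\mathbf 1\{e\text{ open}\}\qquad\text{and}\qquad e^{\epsilon\min(t_e,W_e)}(1-\epsilon)^{\mathbf 1\{e\text{ open}\}}$$

have means 0 and 1 respectively.

Fix an order on the edges. To explore from $v$, repeatedly examine the first unexamined edge with exactly one endpoint in the set reached so far, and add its other endpoint if it is open. The exploration reaches $C_v$. It examines exactly $|C_v|-1$ open edges, and it examines every edge leaving $C_v$.

Let $M_v$ be the sum of $\Delta_e$ over the examined edges, and let $Y_v$ be the product of the mean-one variables over them. Each edge is selected before its variable is seen, so $\mathbb EY_v=1$. Since $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$,

$$Y_v\ge\log Y_v\ge\epsilon M_v-\epsilon^2|C_v|.\tag{7}$$

Order $S$, and let $F_v$ be the event that $v\in S$ is the first member of $S$ in its cluster. Explore from these first members in turn, skipping the edges that lead to clusters already explored. This procedure examines each edge at most once and selects it before seeing its variable. The sum of $\Delta_e$ over the edges it examines therefore has mean zero.

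Skipped edges are closed, so skipping them changes nothing else, and each has $\Delta_e=W_e$. They are exactly the edges counted by $I$. The mean-zero sum is thus $\sum_{v\in S}\mathbf 1_{F_v}M_v-I$. By (7),

$$\mathbb EI\le\sum_{v\in S}\mathbb E\big[Y_v/\epsilon+\epsilon\mathbf 1_{F_v}|C_v|\big]\le|S|/\epsilon+\epsilon p.\qquad∎$$

**Proof of Theorem 1:** Let $\epsilon=T^{-1/4}\le1/2$. Put each node in $S$ with probability $\epsilon^2$, independently of everything else. Split $S$ into $S_0$ and $S_1$ according to the value of $x$, and let $D$ be the union of the clusters meeting $S_0$. Let $\mathcal G$ be the $\sigma$-field generated by $(S_0,S_1,D)$. Define

$$u_i=\mathbb P\{i\leftrightarrow S_1\mid\mathcal G\},\qquad g_i=\frac{\log(1+u_i/\epsilon)}{\Lambda_0},\qquad\Lambda_0=\log(1+1/\epsilon)\ge\tfrac14\log T.$$

*Approximation.* On $D$ we have $x_i=u_i=g_i=0$. Off $D$, concavity gives $g_i\ge u_i$, and $\mathbb P\{x_i=0\mid\mathcal G\}=(1-u_i)/2$. Since $(x_i-g_i)^2\le1-g_i+\mathbf 1\{x_i=0\}$,

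$$\mathbb E(x_i-g_i)^2\le\tfrac32\mathbb E\big[(1-u_i)\mathbf 1_{i\notin D}\big]=\tfrac32\mathbb P\{i\not\leftrightarrow S\}\le\tfrac32\big(\mathbb P\{|C_i|\le T\}+e^{-\sqrt T}\big).$$

Summing over $i$ and using (6) gives the first claim.

*Smoothness.* By the definition of $g$,

$$\sum_eW_e\big(e^{\Lambda_0|\nabla_eg|}-1\big)=\sum_i\frac1{u_i+\epsilon}\sum_jW_{ij}(u_j-u_i)_+.\tag{8}$$

First take $i\notin D$. By (5), given $\mathcal G$, the configuration on the complement of $D$ has probability proportional to

$$\prod_{e\text{ open}}(e^{W_e}-1)\cdot2^{\#\{\text{clusters not meeting }S_1\}}.$$

Consider a configuration and a neighbor $j$ with $j\leftrightarrow S_1$ and $i\not\leftrightarrow S_1$. Opening $ij$ multiplies the probability by $(e^{W_{ij}}-1)/2\ge W_{ij}/2$ and connects $i$ to $S_1$. Afterwards every self-avoiding open path from $i$ to $S_1$ starts with $ij$, so both $j$ and the old configuration can be recovered. Therefore

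$$\sum_jW_{ij}(u_j-u_i)_+\le\sum_jW_{ij}\,\mathbb P\{j\leftrightarrow S_1,\ i\not\leftrightarrow S_1\mid\mathcal G\}\le2u_i.$$

The nodes outside $D$ thus contribute at most $2p$ to (8).

The expected contribution of the nodes in $D$ is $1/\epsilon$ times the expected weight of edges joining two clusters that meet $S$ and have opposite values. Distinct clusters have independent fair values, so this expected weight equals the one for distinct clusters with equal values. Given $x$ and $S$, Lemma 3 applies to the graph of edges with equal endpoints. It bounds the latter expected weight by $\mathbb E|S|/\epsilon+\epsilon p=2\epsilon p$.

Hence (8) has expectation at most $4p$. The remaining two claims follow from $e^t-1\ge t+t^2/2$ for $t\ge0$. ∎

**Proof of Theorem 2:** Write $\Lambda=\log T$, $\Psi=\Lambda\log\Lambda$ and

$$\rho=(\Gamma^2\sigma^2/\Psi)^{1/3},\qquad b=\sigma^2/\rho=\rho^2\Psi/\Gamma^2.$$

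If $\rho>1$, take $K=0$. Otherwise $\Lambda^{-1/2}\le\rho\le1$, because $\Psi\le\Lambda^{3/2}$.

*The estimator.* Let $\mathcal K$ be the set of symmetric matrices with entries in $[0,1/b]$ and row sums at most 1. Given lengths $\ell_e\in[0,1]$ on the edges of $\widetilde W$, let $d_\ell$ be the shortest-path distance truncated at 1. Put

$$\Phi(\ell)=\sum_e\widetilde W_e(\Lambda\ell_e+\Lambda^2\ell_e^2),$$

$$F(K,\ell)=\sum_{i,j}K_{ij}d_\ell(i,j)+\Big(p-\sum_{i,j}K_{ij}\Big)-\frac{16\rho}{\Gamma}\Phi(\ell).$$

Choose

$$K\in\arg\min_{K'\in\mathcal K}\ \max_\ell F(K',\ell).\tag{9}$$

This choice does not involve $W$.

*The value of the program.* We claim that for every $W$ satisfying (3), the value of (9) is at most $(5\rho+35\delta)p$. The function $F$ is continuous, affine in $K$ and concave in $\ell$, and both domains are compact and convex. By the minimax theorem [16], it suffices to find a suitable matrix for each fixed $\ell$.

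Let $Z$ be a maximal set of good nodes at pairwise distance at least $2\rho$. The functions $f_z=(1-d_\ell(z,\cdot)/\rho)_+$, $z\in Z$, have disjoint supports. On each edge $e$ of $\widetilde W$, at most two of them have a nonzero gradient, and that gradient is at most $\ell_e/\rho$. Hence

$$\sum_{z\in Z}\big[\rho\Lambda\,\mathrm{TV}_W(f_z)+\rho^2\Lambda^2\mathcal E_W(f_z)\big]\le2\Gamma\,\Phi(\ell).$$

At most $p/T$ of the supports have more than $T$ nodes. For each other $z$, Lemma 1 gives either $\mathrm{TV}_W(f_z)\ge\frac18\log\Lambda$ or $\mathcal E_W(f_z)\ge\frac14\Lambda^{-1/4}$. In both cases the summand is at least $\rho\Psi/8$. In the second case this uses $\rho\Lambda^{3/4}\ge\Lambda^{1/4}\ge\frac12\log\Lambda$. Consequently

$$b|Z|\le\frac{bp}T+\frac{16\Gamma b}{\rho\Psi}\Phi(\ell)\le\rho p+\frac{16\rho}\Gamma\Phi(\ell).$$

Assign each good node to a nearest member of $Z$. The resulting cells have diameter at most $4\rho$. Let $K'$ average within each cell that has at least $b$ nodes, and be zero elsewhere. Then $K'\in\mathcal K$, and at most $35\delta p+b|Z|$ of its rows are zero. So $F(K',\ell)\le(5\rho+35\delta)p$, as claimed.

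*The risk.* Take $g$ from Theorem 1 and set $\ell_e=|\nabla_eg|$. Then $|g_i-g_j|\le d_\ell(i,j)$ and $\mathbb E\Phi(\ell)\le144\Gamma p$. Both $g$ and $Kg$ lie in $[0,1]^p$, so

$$\mathbb E\|Kg-g\|^2\le\mathbb E\|Kg-g\|_1\le\mathbb E\Big[F(K,\ell)+\frac{16\rho}\Gamma\Phi(\ell)\Big]=O\big((\rho+\delta)p\big).$$

The operator norm of $K$ is at most 1, and $\|K\|_F^2\le p/b$. Therefore

$$\mathbb E\|Ky-x\|^2\le2\,\mathbb E\|Kg-g\|^2+8\,\mathbb E\|x-g\|^2+\sigma^2p/b=O\big((\rho+\delta)p\big),$$

where we used $e^{-\sqrt T}\le\Lambda^{-1/2}\le\rho$. ∎

**Proof of Proposition 1:** The normalizing constant of $\mu_W$ is at least 1. So $\mathbb E_W\mathcal E_W(x)$ is at most the entropy of $\mu_W$, and hence at most $p\log2$. The same holds for $\widetilde W$. Bounding relative entropy by its symmetrization gives

$$\mathrm{KL}(\mu_W\|\mu_{\widetilde W})\le\mathbb E_W[\mathcal E_{\widetilde W}-\mathcal E_W]+\mathbb E_{\widetilde W}[\mathcal E_W-\mathcal E_{\widetilde W}]\le2\xi p\log2.$$

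Let $e(t)\ge0$ be the excess total squared error, at noise variance $1/t$, of the posterior mean computed from $\mu_{\widetilde W}$ when the true prior is $\mu_W$. Verdú's formula [18] states that $\int_0^\infty e(t)\,dt=2\,\mathrm{KL}(\mu_W\|\mu_{\widetilde W})$.

Draw $t$ uniformly from $[\frac1{2\sigma^2},\frac1{\sigma^2}]$, add noise to bring the variance up to $1/t$, and use that posterior mean. The risk is at most $R^*(W,2\sigma^2)+(8\log2)\xi\sigma^2$. ∎

**Proof of Theorem 3:** Put

$$\chi=\log T\sqrt{\log\log T},\qquad a=\min(\chi/\sigma^2,\log T)\to\infty,\qquad\lambda=a/\log^2T.$$

By Theorem 1,

$$\mathbb E\|x-\Pi x\|^2\le2\,\mathbb E\|x-g\|^2+2\,\mathbb E\,\mathcal E_{\widetilde W}(g)/\lambda=o(p).\tag{10}$$

Let $v$ be good, and write $b=1/\Pi_{vv}$. We claim that for large $T$,

$$b^2>\frac{\log(1/\lambda)}{1024\,\Gamma\lambda}.\tag{11}$$

Suppose not. Then $4b\le T$ for large $T$. Let $f^{(0)}$ be $b$ times column $v$ of $\Pi$. It satisfies $f^{(0)}_v=1$, $\|f^{(0)}\|^2=b$ and $\mathcal E_W(f^{(0)})\le\Gamma\lambda b$. So $f^{(1)}=\min\{1,(2f^{(0)}-1)_+\}$ has at most $4b$ nonzero entries and energy at most $4\Gamma\lambda b$.

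The values of $f^{(1)}$ cut $[0,1]$ into at most $4b$ intervals. Let $\psi(t)$ be the length of the part of $[0,t]$ covered by those intervals whose length is at least $1/(8b)$. Then $\psi$ is 1-Lipschitz and $\psi(1)\ge1/2$. The vector $f=\psi(f^{(1)})/\psi(1)$ has $f_v=1$, at most $4b$ nonzero entries, and $\mathcal E_W(f)\le16\Gamma\lambda b$. Each of its nonzero gradients is at least $1/(8b)$, so

$$\mathrm{TV}_W(f)\le8b\,\mathcal E_W(f)\le128\Gamma\lambda b^2\le\tfrac18\log(1/\lambda).$$

Lemma 1 now gives $1\le64\Gamma\lambda^{3/4}b=O\big(\lambda^{1/4}\sqrt{\log(1/\lambda)}\big)$. This is false for large $T$, since $\lambda\le1/\log T$. So (11) holds.

Since $\log(1/\lambda)\ge\log\log T$, it follows that $\sigma^2\Pi_{vv}=O(\sigma^2\sqrt a/\chi)=O(a^{-1/2})$, uniformly over good nodes. At such a node,

$$\mathbb E(\hat x'_v-x_v)^2\le4\,\mathbb E(x-\Pi x)_v^2+4\sigma^2\Pi_{vv}.$$

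Each of the $o(p)$ bad nodes contributes at most 1. Summing and using (10) completes the proof. ∎

**Proof of Lemma 2:** *Off.* The correlation is nonnegative by (5). Fisher's inequality [5] states that, in a zero-field ferromagnet, $\mathbb Es_us_v$ is at most the sum over self-avoiding paths from $u$ to $v$ of $\prod_e\tanh J_e$. We also have $\tanh J_e\le J_e$.

Let $Q$ be the coupling matrix of the nonterminal nodes, and let the vector $h$ equal $2^j$ on layer $j$. Entrywise,

$$Qh\le\Big(1-\eta+\frac\eta5\big(2+\tfrac12\big)\Big)h=(1-\eta/2)h.$$

So the walks of length $k$ from a given node of layer 1 to layer $\ell$ have total weight at most $2^{1-\ell}(1-\eta/2)^k$. Summing over $k$ and the starting node gives

$$\mathbb Es_us_v\le n(\eta/5)^2\,2^{1-\ell}(2/\eta)\le n2^{-\ell}.$$

*On.* Let $M_j$ be the sum of the spins in layer $j$, and set $M_0=ns_u$ and $M_{\ell+1}=ns_v$. Their joint law is proportional to

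$$\prod_{j=1}^\ell w(M_j)\prod_{j=0}^\ell e^{\eta M_jM_{j+1}/(5n)},\qquad w(M)=\binom n{(n+M)/2}e^{(1+\eta)M^2/(2n)}.$$

For $M>0$ put $z=(M+1)/(n+1)$. If $z^2\le\eta$, then

$$\log\frac{w(M+2)}{w(M)}\ge2(1+\eta)z-\log\frac{1+z}{1-z}\ge2\eta z-z^3\ge\eta z.$$

Let $m=\lfloor(n+1)\sqrt\eta/3\rfloor$, which is at least $(n+1)\sqrt\eta/4$. Applying the last bound $m$ times gives

$$w(M+2m)\ge e^{\eta m^2/(n+1)}w(M)\qquad\text{for odd }M\in[1,m].$$

For $1\le j\le\ell$, given the other variables, $|M_j|$ has law proportional to $w(M)\cosh(tM)$ on the positive odd integers up to $n$, for some $t$. The second factor is nondecreasing in $M$. Hence $\mathbb P\{|M_j|\le m\}\le e^{-\eta^2n/16}$.

Given all the $|M_j|$, their signs form an Ising chain with free ends. If every $|M_j|$ exceeds $m$, each consecutive pair of signs disagrees with probability at most $e^{-2\eta m^2/(5n)}\le e^{-\eta^2n/40}$. Altogether,

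$$\mathbb P\{s_u\ne s_v\}\le(2\ell+1)e^{-\eta^2n/40}\le3/\ell.\qquad∎$$

**Proof of Theorem 4:** Take $\eta=\xi/3$, so that $(1+\eta)/(1-\eta)\le1+\xi$. Take $\ell=\lceil4\log_2p\rceil$ and the least $n$ allowed in Lemma 2. Then $n\ell=O(\xi^{-2}\Psi(p))$, so we can choose an integer $b$ with $n\ell\ll b\ll\min(\sigma^2,p)$.

Divide the $p-r$ nodes other than the hubs into $N$ modules with sizes between $b$ and $2b$. Module $i$ consists of a center $c_i$, the layers of $r$ switches joining $c_i$ to the hubs, and leaves joined to $c_i$ with weight $\log p$. All but $o(p)$ nodes are leaves. For $\theta\in[r]^N$, let $W^\theta$ turn on the switch from each $c_i$ to hub $\theta_i$, and turn off the rest. Put $\mathcal W=\{W^\theta\}$.

Summing out the layers of a switch leaves a factor proportional to $1+\tau s_us_v$, where $\tau$ is the terminal correlation in the isolated switch. The law of the hubs and centers is therefore proportional to

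$$\prod_{i=1}^N\Big[(1+\tau_{\rm on}s_{c_i}s_{\theta_i})\prod_{k\ne\theta_i}(1+\tau_{\rm off}s_{c_i}s_k)\Big].$$

By Lemma 2, $\tau_{\rm on}\to1$ and $\tau_{\rm off}\le p^{-3}$. The product of all the off factors is thus $1+O(p^{-2})$. Uniformly in $\theta$, we obtain:

(i) each assignment of values to the hubs has probability $2^{-r}(1+o(1))$;

(ii) given the hub values, each leaf of module $i$ agrees with hub $\theta_i$ with probability $1-o(1)$.

Also, given the hub values, the modules are independent, and the law of module $i$ depends on $\theta$ only through $\theta_i$.

*(a)* Knowing $\theta$, estimate each leaf by the average of $y$ over all leaves assigned to the same hub, and estimate the other nodes by $1/2$. On the leaves this is an orthogonal projection of rank at most $r$. Its squared bias is at most the number of leaves that disagree with their hub. By (ii), the risk at noise variance $T$ is at most $o(1)+rT/p$.

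*(b)* We may assume that the estimates lie in $[0,1]$. Average the risk over uniform $\theta$. By (i), at the cost of a factor $1-o(1)$, we may instead draw the hub values uniformly and independently of $\theta$, and then draw the modules from their conditional laws. Reveal the hub values, and let $\bar x$ be their average.

The modules are now conditionally independent, so only the measurements in a leaf's own module carry information about it. By (ii), the leaf equals 1 with conditional probability $\bar x+o(1)$. Whatever the pattern in the module, the law of its measurements is within total variation distance $\sqrt{2b}/(2\sigma)=o(1)$ of pure noise. The risk at each leaf is therefore at least

$$\mathbb E\,\bar x(1-\bar x)-o(1)=\tfrac14(1-1/r)-o(1).\qquad∎$$

**Proof of Theorem 5:** Put

$$a=\min\Big\{\log\log p,\ \frac{\sigma^2}{\log p\sqrt{\log\log p}}\Big\},\qquad \ell=2\lceil\log_2p\rceil,\qquad w=4\log\log p,$$

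$$\lambda_*=\frac1{a\ell^2},\qquad n=\Big\lceil2\sqrt{w/\lambda_*}\Big\rceil.$$

Then $a\to\infty$, $n=o(\sigma^2)$, and $n\le\log^2p$ for large $p$.

Join two hubs by $N=\lfloor p/(a\ell)\rfloor$ internally disjoint paths, each with $\ell$ edges of weight 1. Attach $\lfloor p/4\rfloor$ leaves to each hub. At the midpoint $v_0$ of one path, attach as many legs as the remaining nodes allow, each a path of $n$ nodes. Attach the fewer than $n$ leftover nodes directly to $v_0$. All edges outside the $N$ paths have weight $w$. The graph is connected and planar, and the legs contain $p/2-o(p)$ nodes.

*The Bayes risk.* Each edge of weight $w$ is a bridge, so its endpoints disagree with probability at most $e^{-w}$. Since $ne^{-w}\to0$, each hub leaf agrees with its hub, and each leg node agrees with $v_0$, with probability $1-o(1)$. Averaging within these three groups gives $R^*(W,T)\le o(1)+3T/p$.

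Summing out one path leaves a factor $1+\tau ss'$ between the hub spins $s,s'$, with $\tau=\tanh(1/2)^\ell\le p^{-2}$. The hubs therefore disagree with probability $1/2-o(1)$.

*Small $k$.* The graph has a reflection that exchanges the hubs and their leaves, reverses the paths and fixes the other nodes. Let $f$ be antisymmetric under it, with hub values $\pm t$. Then $f$ vanishes at the fixed nodes, which include the path midpoints.

The paths give $\mathcal E_W(f)\ge4Nt^2/\ell$. By Cauchy–Schwarz, the interior path nodes contribute at most $\frac12\ell^2\mathcal E_W(f)$ to $\|f\|^2$. The hubs and their leaves contribute at most $(p+2)t^2+2\mathcal E_W(f)/w$. Hence, for large $p$,

$$\|f\|^2\le a\ell^2\,\mathcal E_W(f)=\mathcal E_W(f)/\lambda_*.$$

The reflection commutes with $L_W$, so every eigenvector with eigenvalue below $\lambda_*$ is symmetric. If $\lambda_k<\lambda_*$, then $\hat x'_k$ takes equal values at mirror leaves. With probability $1/2-o(1)$, at least $p/5$ mirror pairs have unequal values of $x$. On this event, every such $k$ gives at least $p/5$ errors.

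*Large $k$.* Suppose $\lambda_k\ge\lambda_*$. Number the nodes of each leg $1,\dots,n$ outwards, and let $\phi_t=\sin\frac{\pi t}{2n+1}$. For any nonzero $\alpha$ with $\sum_j\alpha_j=0$, the vector that equals $\alpha_j\phi$ on leg $j$ and vanishes elsewhere is an eigenvector of $L_W$. Its eigenvalue is

$$2w\Big(1-\cos\frac\pi{2n+1}\Big)\le\frac{\pi^2w}{4n^2}<\lambda_*.$$

All these vectors lie in the range of $\Pi$. Let $A$ be the set of leg nodes with $t\ge n/2$, so that $|A|\ge p/5$. With $m$ denoting the number of legs,

$$\Pi_{vv}\ge\Big(1-\frac1m\Big)\frac{\phi_t^2}{\|\phi\|^2}\ge\frac1{8n}\qquad\text{for }v\in A.$$

Let $\varphi(z)=\min(1,z_+)$. The number of errors of $\hat x'_k$ is at least

$$Y=\sum_{v\in A}\varphi\Big(\frac{\sqrt n}\sigma(1-2x_v)\big((\Pi y)_v-\tfrac12\big)\Big).$$

Given $x$, each argument of $\varphi$ is a centered Gaussian of variance at least $1/8$, plus a shift. Since $\|\Pi x\|_1\le p$, the absolute values of the shifts sum to at most $\frac32p\sqrt n/\sigma=o(p)$. Hence $\mathbb E[Y\mid x]\ge2c_1p$ for large $p$, with $c_1>0$ an absolute constant.

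As a function of $\zeta/\sigma$, the variable $Y$ is $\sqrt{np}$-Lipschitz. Gaussian concentration gives $\mathbb P\{Y\le c_1p\}\le\exp(-c_1^2p/(2n))$. By a union bound, with probability $1-o(1)$ every $k$ with $\lambda_k\ge\lambda_*$ gives at least $c_1p$ errors.

Combining the two cases, with probability at least $1/2-o(1)$ every $k$ gives at least $\min(1/5,c_1)\,p$ errors. ∎
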